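# Maximum Mean Discrepancy Distributionally Robust Chance Constraints with Gaussian Kernels: Exact Asymptotic Conservatism

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper addresses a question left open by Nemmour, Kremer, Schölkopf and Zhu: how close to optimal are distributionally robust chance-constrained programs over maximum mean discrepancy balls (MMD-DRCCP)? We answer it for the Gaussian kernel in fixed dimension $m$. We assume smooth nondegenerate constraints and a positive, rapidly decaying noise density with Gaussian or heavier tails.

Suppose the bandwidth converges, the radius is $N^{-a}$ with $0<a\le1$, and the optimum is unique with a positive shadow price. Then the exact program has optimality gap $C_0/\sqrt{\log N}$ to first order, and the practical constraint-sampled CVaR program has gap $C_1/\log N$. Both constants are explicit. They depend on the far tails of the noise, even when the constraint involves only a bounded region.

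For a fixed constraint with bounded unsafe set and radius of order $N^{-1/2}$, we also determine how much tuning the bandwidth can help. The smallest overestimate of the violation probability has order $(N\log^{m/2}N)^{-1/(m+2)}$, again with an explicit constant.

## 1 Introduction

A chance-constrained program seeks the cheapest decision $x$ for which a constraint $f(x,\xi)\le0$ fails with probability at most $\alpha$. When the law of $\xi$ is known only through $N$ samples, one can impose the constraint for every distribution near the empirical one. Nemmour et al. [1] use an MMD ball for this purpose. From the duality theorem of [2] they derive an exact reformulation and a practical conditional Value-at-Risk (CVaR) program for general nonlinear $f$. They state a dimension-independent $O(N^{-1/2})$ bound on constraint violation, and leave sharper guarantees for feasibility and optimality to future work. All their experiments use a Gaussian kernel and Gaussian noise.

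Since the radius is of order $N^{-1/2}$, one might expect an optimality gap of that order. Such bounds hold for losses in the reproducing kernel Hilbert space (RKHS) [3, 4]. However, the indicator and the hinge that define chance and CVaR constraints do not belong to the Gaussian RKHS. For Sobolev losses on a cube, [3] gives a logarithmic upper bound and suggests that further structure might restore a rate near $N^{-1/2}$. We show that this does not happen for chance and CVaR constraints, even when $f$ is affine.

| Loss | Gaussian bandwidth | Overestimate of the risk | Result |
|---|---|---|---|
| In the RKHS | fixed | $O(N^{-1/2})$ | upper bound [3] |
| Sobolev, on a cube | fixed | negative power of $\log N$ | upper bound [3] |
| $\mathbb 1(f>0)$ | fixed | $(\log N)^{-1/2}$ | **exact constant, this work** |
| $[f]_+$ | fixed | $(\log N)^{-1}$ | **exact constant, this work** |
| $\mathbb 1(f>0)$, bounded support | best | $(N\log^{m/2}N)^{-1/(m+2)}$ | **exact constant, this work** |
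| $[f]_+$, bounded support | best | $(N\log^{m/2}N)^{-2/(m+4)}$ | **exact constant, this work** |

*Table 1: Conservatism at radius of order $N^{-1/2}$. Our assumptions are stated in Sections 2–4.*

**Contributions and results overview:**

1. In Section 3 we compute the first-order excess of the worst-case risk over the true risk, for smooth nondegenerate constraints. It is an integral over $\{f=0\}$ involving an effective bandwidth that depends on the tails of the noise. Reweighting the sample attains it, so constraint sampling removes none of the first-order conservatism.
2. For programs with a unique optimum and a positive shadow price, we deduce the exact optimality gap and constraint slack (Corollary 3.6).
3. In Section 4 we give a two-term formula for shrinking bandwidths and bounded unsafe sets. It yields a sharp lower bound over all bandwidths, including data-dependent ones.
4. In Section 5 we evaluate the gap in closed form for the portfolio problem of [1].

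## 2 MMD-DRCCP near the constraint boundary

In this section we fix the setting and build two test objects: a majorant for upper bounds and an oscillating perturbation for lower bounds.

We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $|v|_S=(v^TSv)^{1/2}$ and $\hat g(\omega)=\int g(\xi)e^{-i\omega\cdot\xi}d\xi$. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They may depend on an accuracy parameter $\eta$, but not on $N$. "W.h.p." means with probability tending to one.

### 2.1 The Gaussian RKHS

Let $k(\xi,\zeta)=\exp(-|\xi-\zeta|^2/2\sigma^2)$ on $\mathbb R^m$, with RKHS $\mathcal H$. For a signed measure put $\|\mu\|_\sigma^2=\iint k\,d\mu\,d\mu$, so that $\operatorname{MMD}(P,P')=\|P-P'\|_\sigma$. Then

$$
\|\mu\|_\sigma^2=\Big(\frac{\sigma^2}{2\pi}\Big)^{m/2}\!\int|\hat\mu|^2e^{-\sigma^2|\omega|^2/2}d\omega,\qquad
\|g\|_{\mathcal H}^2=(2\pi\sigma^2)^{-m/2}\!\int|\hat g|^2e^{\sigma^2|\omega|^2/2}\frac{d\omega}{(2\pi)^m}. \tag{1}
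$$

Let $\mathcal H'$ be the complex RKHS of the Gaussian kernel $\sqrt k$. Aronszajn's product theorem [5], applied to real and imaginary parts, gives

$$
\big\||G|^2\big\|_{\mathcal H}\le\|G\|_{\mathcal H'}^2. \tag{2}
$$

Let $\psi$ be the characteristic function of a smooth even probability density supported in the unit ball. For an integer $K\ge1$ and $R\ge1$ put $\Psi_{K,R}=(1-\psi(\cdot/R))^K$. From $1-\psi(\xi)\asymp\min(|\xi|^2,1)$ and (1),

$$
\Psi_{K,R}(\xi)\asymp_K\min(|\xi|/R,1)^{2K},\qquad \|1-\Psi_{K,R}\|_{\mathcal H}\le C_KR^{m/2}. \tag{3}
$$

### 2.2 Exact and sampled programs

Let $\hat P_N$ be the empirical law of $N$ independent draws from $P_0$, and write $\mathbb E_0,\mathbb E_N$ for the two expectations. **Throughout, $P_0$ has a positive, locally Lipschitz density $p$ on $\mathbb R^m$ that decays faster than every polynomial.** Define

$$
\mathcal P_N=\{P:\|P-\hat P_N\|_\sigma\le\varepsilon_N\},\qquad
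\hat{\mathcal P}_N=\{P\in\mathcal P_N: P\text{ is supported on the sample}\}.
$$

Let $\alpha\in(0,1)$. The exact program of [1] minimizes $c^Tx$ over $x\in\mathcal X$ subject to

$$
\sup_{P\in\mathcal P_N}P[f(x,\xi)>0]\le\alpha. \tag{4}
$$

The practical program [1, eq. (15)] asks for $t,g_0\in\mathbb R$ and $g\in\mathcal H$ such that $g_0+g\ge[f(x,\cdot)-t]_+$ on the sample and $g_0+\mathbb E_Ng+\varepsilon_N\|g\|_{\mathcal H}\le-\alpha t$. Uniform weights are a Slater point of $\hat{\mathcal P}_N$. By finite-dimensional conic duality, this constraint is therefore

$$
\min_t\Big\{t+\frac1\alpha\max_{P\in\hat{\mathcal P}_N}\mathbb E_P[f(x,\xi)-t]_+\Big\}\le0. \tag{5}
$$

Replacing the maximum by $\mathbb E_0$ gives $\operatorname{CVaR}^{P_0}_{1-\alpha}[f(x,\xi)]$. We treat both programs together through

$$
\ell_0(s)=\mathbb 1(s>0),\qquad \ell_1(s)=[s]_+,\qquad A_0=\tfrac12,\qquad A_1=\tfrac1{24}.
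$$

The index $r$ always lies in $\{0,1\}$.

### 2.3 Regular constraints

A family $\mathcal F\subset C^\infty(\mathbb R^m)$ is *regular* if each of the functions $|\nabla^jf|$, $j\ge0$, and $1/(|f|+|\nabla f|)$ is bounded by a polynomial that does not depend on $f\in\mathcal F$. Nonconstant affine functions are examples, as is $(\xi^Tx)^2-1$ for $x\ne0$. No convexity is required. For $S\succ0$ put

$$
I_r(f)=\int_{\{f=0\}}\frac{|\nabla f|_S^{\,r+1}}{|\nabla f|}\,p\;dH^{m-1}, \tag{6}
$$

where $H^{m-1}$ is surface measure. All estimates in Sections 2 and 3 are uniform over a regular family. Fix $\eta\in(0,1/4)$.

**Lemma 2.1.** *Each $f\in\mathcal F$ factors as $f=b\varphi$, where $b>0$, $|\varphi|\le1$, and $b$, $1/b$ and all derivatives of $b$ and $\varphi$ are polynomially bounded. Moreover:*

*(a) $|\nabla\varphi|_S\le1+\eta$ everywhere. For each compact set there is $s_0>0$ such that $|\nabla\varphi|_S\ge(1+\eta)^{-1}$ at its points with $|\varphi|\le s_0$.*

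*(b) $\mathbb E_0[\langle\xi\rangle^J\mathbb 1(|\varphi|\le s)]\le C_Js$ for all $J$ and $s>0$.*

*(c) The integral (6) is bounded, and its part over $|\xi|>R$ is $O(1/R)$. If $|D(s)|\le C/(1+s^2)$, then $\Lambda\,\mathbb E_0[b^rD(\Lambda\varphi)]\to I_r(f)\int D$ as $\Lambda\to\infty$.*

*Proof.* Put $B=B_0\langle\xi\rangle^{J_0}\ge1$, $b=(|\nabla f|_S^2+B^2f^2)^{1/2}$ and $\varphi=f/b$. Then $B|\varphi|\le1$, and $b\ge\kappa(|f|+|\nabla f|)$ with $\kappa$ independent of $B$. Differentiating gives

$$
\nabla\varphi=(1-B^2\varphi^2)\frac{\nabla f}{b}-\frac{\varphi\,\nabla^2f\,S\nabla f}{b^2}-B\varphi^3\nabla B .
$$

The first term has $S$-norm $(1-B^2\varphi^2)^{3/2}$. The other two are at most $C|\nabla^2f|/(Bb)+CJ_0/B_0$. Choosing $J_0$ and then $B_0$ large makes this at most $\eta/4$, which proves (a).

Since $f=b\varphi$, the function $1/(|\varphi|+|\nabla\varphi|)$ is polynomially bounded. A unit cube at $\xi_0$ therefore splits into polynomially many subcubes, on each of which either $|\varphi|$ or one fixed $|\partial_j\varphi|$ exceeds an inverse polynomial in $\langle\xi_0\rangle$. Hence $\{|\varphi|\le s\}$ meets the cube in volume at most $C\langle\xi_0\rangle^Cs$. Summing against $p$ proves (b).

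On $\{f=0\}$ we have $b=|\nabla f|_S$, so $I_r(f)=\int_{\{\varphi=0\}}b^rp/|\nabla\varphi|$. Letting $s\to0$ in (b) gives the first claims of (c). By (b) and a dyadic decomposition in $\Lambda|\varphi|$, the region $|\xi|>R$ also contributes $O(1/R)$ to $\Lambda\mathbb E_0[b^rD(\Lambda\varphi)]$. We may thus insert a compactly supported cutoff $\chi_0$.

The region $|\varphi|>s_0$ then contributes $O(1/\Lambda)$. By the coarea formula, the rest equals $\int_{|s|\le\Lambda s_0}D(s)y(s/\Lambda)ds$ with $y(s)=\int_{\{\varphi=s\}}\chi_0b^rp/|\nabla\varphi|$. These functions are bounded and equicontinuous by (a), and the limit follows. ∎

### 2.4 Majorants and perturbations

Part (a) of the next lemma is classical. The case $r=0$ is due to Beurling (see [6]), and truncated powers are treated by Littmann [7].

**Lemma 2.2.** *(a) There is an entire function $M_r$ of exponential type at most $2\pi$ such that $D_r=M_r-\ell_r$ satisfies $0\le D_r(s)\le C/(1+s^2)$ and $\int D_r=A_r$. On $\mathbb R$ we have $M_r=|U_r|^2$, with $\hat U_r$ supported in $[-\pi,\pi]$.*

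*(b) There are $A_r'\ge(1-\eta)A_r$ and a trigonometric polynomial $T\ge0$, of period and mean one, such that*

$$
\int_0^\infty y(s)s^r\,(T(\Lambda s)-1)\,ds=\Lambda^{-r-1}\big(A_r'y(0)+O((\Lambda\rho)^{-1})\big)
$$

*for every smooth $y$ supported in $[-\rho,\rho]$ with $y^{(j)}=O(\rho^{-j})$ for $j\le3$.*

*Proof.* (a) Beurling's function $\mathsf B$ has type $2\pi$ and satisfies $0\le\mathsf B-\operatorname{sgn}\le2(\sin\pi s/\pi s)^2$ and $\int(\mathsf B-\operatorname{sgn})=1$ [6]. Take $M_0=(1+\mathsf B)/2$ and

$$
M_1(s)=\frac{\cos^2\pi s}{\pi^2}\Big(1+s\sum_{n\ge0}(s-n-\tfrac12)^{-2}\Big).
$$

The partial fraction expansion of $\sec^2$ gives $M_1(s)-s=M_1(-s)$, so $D_1$ is even. For $s>0$, the midpoint rule and convexity give $0\le1/s-\sum_{n\ge0}(s+n+\frac12)^{-2}=O(s^{-3})$. This proves the bounds on $D_1$.

The function $D_1$ vanishes at half-integers, and $\hat D_1(\omega)=\omega^{-2}$ for $|\omega|\ge2\pi$. Poisson summation yields $0=\int D_1+\sum_{j\ne0}(-1)^j(2\pi j)^{-2}$, so $\int D_1=1/24$.

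An entire function of type at most $2\pi$ that is nonnegative and polynomially bounded on $\mathbb R$ equals $|U|^2$ there, for some $U$ of type at most $\pi$ [8, §7.5]. The Paley–Wiener–Schwartz theorem gives the support of $\hat U_r$.

(b) Write $T(s)=\sum_jT_je^{2\pi ijs}$. Integrating by parts $r+2$ times gives the formula with $A_r'=\sum_{j\ne0}T_j(i/2\pi j)^{r+1}$. Let $T$ be a Fejér kernel centered at $s_1\in(0,1)$. As its degree grows, $A_0'\to\frac12-s_1$, and $A_1'\to\frac1{24}$ if $s_1=\frac12$. For $r=0$, take $s_1$ small. ∎

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Fix $w\in C_c^\infty(\mathbb R^m)$ with $0\le w\le(1-\eta)p$, and $w\ge(1-2\eta)p$ on $|\xi|\le1/\eta$. Let $s_0$ correspond to the support of $w$. For $\Lambda,R\ge1$ and $1/\Lambda\le\rho\le s_0$ define

$$
u=\chi\big(|\xi|/2R\big)\,b^{r/2}\,U_r(\Lambda\varphi),\qquad v=w\,\chi(\varphi/\rho)\,\big(T(\Lambda\varphi)-1\big). \tag{7}
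$$

The perturbation $v$ gathers mass on sheets parallel to the constraint boundary. It satisfies $v\ge-(1-\eta)p$, $\|v\|_2^2=O(\rho)$ and $\nabla^jv=O(\Lambda^j)$.

**Lemma 2.3.** *As $\Lambda\to\infty$ and $\Lambda\rho\to\infty$, the following hold.*

*(a) $\Lambda^{-r}|u|^2\ge\ell_r(f)$ on $|\xi|\le R$, and $\Lambda^{-r}\mathbb E_0|u|^2\le\mathbb E_0\ell_r(f)+\Lambda^{-r-1}(A_rI_r(f)+o(1))$.*

*(b) For some $j_0$ and every $j$, $|\hat u(\omega)|\le C_jR^{C_j}\Lambda^{j_0}|\omega|^{-j}$ when $|\omega|_S\ge(1+\eta)^3\pi\Lambda$. The transform of $|u|^2$ obeys the same bound when $|\omega|_S\ge2(1+\eta)^3\pi\Lambda$.*

*(c) $\int\ell_r(f)v\ge\Lambda^{-r-1}(A_rI_r(f)-C'\eta-o(1))$, with $C'$ independent of $\eta$.*

*(d) For every fixed smooth $F$ and every $j$, $\widehat{Fv}(\omega)=O((\Lambda\rho)^{-j})$ when $|\omega|_S\le2\pi\Lambda(1+\eta)^{-2}$.*

*Proof.* Part (a) follows from $\Lambda^{-r}b^r\ell_r(\Lambda\varphi)=\ell_r(f)$ and Lemma 2.1(c).

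For (b), $2\pi\hat u(\omega)$ is the distribution $\hat U_r$, of some finite order $j_0$, applied to

$$
\tau\mapsto\int\chi(|\xi|/2R)\,b^{r/2}e^{i(\tau\Lambda\varphi-\omega\cdot\xi)}d\xi .
$$

For $|\tau|\le(1+\eta)\pi$, the phase has gradient at least $\kappa|\omega|$ by Lemma 2.1(a). Integrate by parts $j$ times in $\xi$. Each derivative in $\tau$ costs a factor $\Lambda$. For $|u|^2$ use $\hat M_r$ instead.

For (c), apply the coarea formula and Lemma 2.2(b) with $y(s)=\chi(s/\rho)\int_{\{\varphi=s\}}wb^r/|\nabla\varphi|$. The tail bound for (6) does not involve the choice of $\varphi$, and it gives $y(0)\ge I_r(f)-C'\eta$.

For (d), each phase $2\pi l\Lambda\varphi-\omega\cdot\xi$ with integer $l\ne0$ has gradient at least $\kappa\Lambda$ on the support of $w\chi(\varphi/\rho)$. Each integration by parts gains a factor $(\Lambda\rho)^{-1}$. ∎

## 3 Exact conservatism at a fixed bandwidth

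It remains to find which frequencies $\Lambda$ the MMD ball can detect. The answer depends on the tails of $P_0$, because an RKHS majorant can be very large where there is little mass. In this section we assume

$$
\log p(\xi)=-\tfrac12\xi^TQ\xi+o(|\xi|^2)\quad(|\xi|\to\infty),\qquad Q\succ0\ \text{ or }\ Q=0, \tag{8}
$$

$$
\varepsilon_N=N^{-a+o_P(1)},\qquad 0<a\le1. \tag{9}
$$

Condition (8) covers Gaussians and their finite location mixtures. With $Q=0$ it covers Laplace and logistic noise.

The concentration radius of [1] has $a=\frac12$. Algorithm 1 of [1], as printed, returns a bootstrap quantile of the squared MMD, which is of order $1/N$ by [9]. It thus has $a=1$, and its square root has $a=\frac12$.

Put $L=a\log N$ and define the *effective bandwidth matrix*

$$
S=\sigma^2\,\Theta\,(\sinh\Theta)^{-1},\qquad \cosh\Theta=I+\sigma^2Q,\quad\Theta\succeq0. \tag{10}
$$

It is continuous in $(\sigma,Q)$, with the value $\sigma^2I$ at $Q=0$. We call a quantity *moderate* if it is $O(L^j)$ for some $j$, and *negligible* if it is $O(L^{-j})$ for every $j$.

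### 3.1 Frequencies that the kernel resolves

**Lemma 3.1.** *For each $J$ there is $\kappa>0$ such that w.h.p., simultaneously for all locally Lipschitz $F$,*

$$
|\mathbb E_NF-\mathbb E_0F|\le N^{-\kappa}\operatorname{ess\,sup}\,\langle\xi\rangle^{-J}(|F|+|\nabla F|).
$$

*Proof.* Normalize the supremum to one. Approximate $F$ by constants on cubes of side $R^{-J-1}$ covering $[-R,R]^m$, and bound it by $\langle\xi\rangle^J$ outside. The expected supremum of the error is $O(R^{-1}+R^CN^{-1/2})$. Take $R$ to be a small power of $N$ and use Markov's inequality. ∎

Let $Q'\succ0$, which we may take diagonal after a rotation. Let $\Theta'=\operatorname{diag}(\theta_j)$ and $S'$ be given by (10) for $Q'$, and put $\gamma(\xi)=e^{-\xi^TQ'\xi/2}$.

For $\beta\in\{\frac12,1\}$ put $\nu_j=\beta\sinh\theta_j/\sigma^2$. Let $h_n$, $n\in\mathbb N_0^m$, be the orthonormal Hermite functions scaled so that $h_0\propto\exp(-\sum_j\nu_j\xi_j^2/2)$. They are uniformly bounded, and $|\nabla h_n|\le C(1+|n|)^{1/2}$. Mehler's formula [10, Ch. 1] states that for $s>0$

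$$
\sum_ne^{-s\theta\cdot n}h_n(\xi)h_n(\zeta)=C_s\prod_j\exp\Big(-\frac{\nu_j(\xi_j-\zeta_j)^2}{2\sinh s\theta_j}-\frac{\nu_j}2\tanh\frac{s\theta_j}2\,(\xi_j^2+\zeta_j^2)\Big). \tag{11}
$$

Since $\sinh\theta\tanh(\theta/2)=\cosh\theta-1$, the case $s=1$ reads

$$
k(\xi,\zeta)^\beta=C\sum_ne^{-\theta\cdot n}\,(h_n\gamma^{-\beta})(\xi)\,(h_n\gamma^{-\beta})(\zeta). \tag{12}
$$

Let $\Pi_E$ be the orthogonal projection onto the span of the $h_n$ with $\theta\cdot n\le E$.

**Lemma 3.2.** *For each $\vartheta\in(0,1)$ there is $\kappa>0$ such that, for large $E$:*

*(a) if $\beta=1$, $|\omega|_{S'}^2\ge2E/\vartheta$ and $\theta\cdot n\le E$, then $|\langle e^{i\omega\cdot\xi}h_0,h_n\rangle|\le e^{-\kappa E}$;*

*(b) if $\beta=\frac12$ and $|\omega|_{S'}^2\le\vartheta E$, then $\|(1-\Pi_E)(e^{i\omega\cdot\xi}\gamma^{1/2})\|_\infty\le e^{-\kappa E}$.*

*Proof.* Put $\phi_{y,\omega}=e^{i\omega\cdot\xi}h_0(\xi-y)$. The Hermite generating function gives $|\langle\phi_{y,\omega},h_n\rangle|^2=\Pr[Z=n]$, where the $Z_j$ are independent Poisson variables with means $(\nu_jy_j^2+\omega_j^2/\nu_j)/2$. Hence

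$$
\bar E:=\mathbb E[\theta\cdot Z]=\frac{|\omega|_{S'}^2}{2\beta}+O(|y|^2),\qquad \mathbb Ee^{s\theta\cdot Z}\le e^{(s+Cs^2)\bar E}\quad(|s|\le1).
$$

Part (a) is Chernoff's bound with $y=0$ and small $s<0$.

For (b), suppose first that $|y|\le\kappa_1\sqrt E$, with $\kappa_1$ so small that $\bar E\le\frac{1+\vartheta}2E$. For small $s>0$, Cauchy–Schwarz gives

$$
\|(1-\Pi_E)\phi_{y,\omega}\|_\infty^2\le C\,\mathbb Ee^{s\theta\cdot Z}\sum_{\theta\cdot n>E}e^{-s\theta\cdot n}\le e^{-\kappa E}.
$$

For arbitrary $y$ the norm is $O(E^m)$. Since $\sinh\theta_j>\cosh\theta_j-1$, the Gaussian $\gamma^{1/2}$ is wider than $h_0$. Thus $e^{i\omega\cdot\xi}\gamma^{1/2}=C\,\mathbb E\phi_{Y,\omega}$ for a fixed centered Gaussian vector $Y$. Averaging proves (b), because $\Pr[|Y|>\kappa_1\sqrt E]\le e^{-\kappa E}$. ∎

The next lemma shows that slow waves can be approximated at little cost in RKHS norm.

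**Lemma 3.3.** *For each $\vartheta\in(0,1)$ there are $\kappa>0$ and a function $0\le W\le Ce^{C|\xi|^2}$ with $\mathbb E_0W^2<\infty$ such that the following holds. For large $L$ and $|\omega|_S^2\le\vartheta L$ there is $G_\omega\in\mathcal H'$, continuous in $\omega$, with*

$$
\|G_\omega\|_{\mathcal H'}^2\le e^{(1-\kappa)L},\qquad |G_\omega(\xi)-e^{i\omega\cdot\xi}|\le e^{-\kappa L}W(\xi).
$$

*Proof.* If $Q=0$, take $G_\omega=e^{i\omega\cdot\xi}\psi(e^{-\kappa L}\xi)$ and $W=C|\xi|$. Formula (1) for $\sqrt k$ bounds the squared norm by $Ce^{m\kappa L+\sigma^2(|\omega|+1)^2}$, which suffices for small $\kappa$.

If $Q\succ0$, choose $\vartheta<\vartheta'<\vartheta''<1$. Take $Q'=(1-\eta')Q$ with $\eta'>0$ so small that $|\omega|_{S'}^2\le\vartheta'L$. With $\beta=\frac12$ and $E=\vartheta''L$, put

$$
G_\omega=\gamma^{-1/2}\,\Pi_E(e^{i\omega\cdot\xi}\gamma^{1/2}),\qquad W=\gamma^{-1/2}.
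$$

Then $\|G_\omega\|_{\mathcal H'}^2\le Ce^E$ by (12), and $\mathbb E_0W^2<\infty$ by (8). Lemma 3.2(b) gives the error bound. ∎

Conversely, fast waves can be imposed on the sample weights without leaving the ball. Naive reweighting would leave sampling noise of order $N^{-1/2}$, so we cancel the low Hermite modes exactly.

**Lemma 3.4.** *Let $v$ be given by (7) with $\rho=s_0$ and $\pi\Lambda=(1+\eta)^3\sqrt L$. W.h.p., for every $f\in\mathcal F$ there is $P\in\hat{\mathcal P}_N$ such that $dP/d\hat P_N-(1+v/p)$ is uniformly negligible.*

*Proof.* Take $Q'=Q+\eta'I$ with $\eta'>0$ so small that $S'\succeq S/(1+\eta)$. By (8), $\gamma\le Cp$. Use $\beta=1$, and put

$$
\kappa_0=\min_j\tanh^2(\theta_j/4),\qquad 0<\eta''<\min(\eta,\kappa_0),\qquad E=2(1+\eta'')L,\qquad \mathcal N=\{n:\theta\cdot n\le E\}.
$$

The cardinality of $\mathcal N$ is moderate.

*The low modes are small.* With $F=1/(\gamma h_0)$,

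$$
\int vh_n/\gamma=(2\pi)^{-m}\int\widehat{Fv}(\omega)\,\langle e^{i\omega\cdot\xi}h_0,h_n\rangle\,d\omega .
$$

For $n\in\mathcal N$ this is negligible. Indeed, Lemma 2.3(d) applies on $|\omega|_S\le2(1+\eta)\sqrt L$. Elsewhere Lemma 3.2(a) applies, and $\|\widehat{Fv}\|_1$ is moderate. By Lemma 3.1, w.h.p. all the numbers $z_n=\mathbb E_N[vh_n/(\gamma p)]$, $n\in\mathcal N$, are negligible.

*The sample can cancel them.* We have $\tanh(\theta_j/4)\ge\frac{1+\kappa_0}2\tanh(\theta_j/2)$. So (11) with $s=\frac12$ and $\zeta=\xi$ gives, for $n\in\mathcal N$,

$$
h_n^2\le C\min\big(1,\;e^{E/2}\gamma^{1+\kappa_0}\big)\le Ce^{E/(2+2\kappa_0)}\gamma\le CN^{1-\kappa}p. \tag{13}
$$

The last step uses $a\le1$. The matrix $\Gamma=(\mathbb E_N[h_nh_{n'}/p])_{n,n'\in\mathcal N}$ has mean $I$, and by (13) its entries have variance $O(N^{-\kappa})$. Hence $\|\Gamma^{-1}\|\le2$ w.h.p. Put

$$
\tilde v=\sum_{n\in\mathcal N}(\Gamma^{-1}z)_nh_n,\qquad \mu=\frac{v-\gamma\tilde v}{p}\,\hat P_N .
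$$

Then $\gamma\tilde v/p$ is uniformly negligible, and $\int h_n\gamma^{-1}d\mu=0$ for $n\in\mathcal N$.

*The high modes contribute little.* The first bound in (13) shows that $\|h_n\|_1$ is moderate for $n\in\mathcal N$. By Markov's inequality, $\sum_{n\in\mathcal N}\mathbb E_N[|h_n|/p]$ is moderate w.h.p. For every $n$, therefore,

$$
\Big|\int h_n\gamma^{-1}d\mu\Big|\le C\,\mathbb E_N\Big[\frac{|v|}{\gamma p}+\frac{|\tilde v|}p\Big]\le C .
$$

Now (12) gives $\|\mu\|_\sigma^2\le C\sum_{n\notin\mathcal N}e^{-\theta\cdot n}\le CE^me^{-E}$, so $\|\mu\|_\sigma\le N^{-a-\kappa}$.

*Normalization.* Since $|\mu|\le C\hat P_N$, (3) gives

$$
|\mu(\mathbb R^m)|\le C_KR^{m/2}\|\mu\|_\sigma+C_KR^{-2K}\mathbb E_N|\xi|^{2K}.
$$

Take $R$ to be a small power of $N$, and then $K$ large. The right side is at most $N^{-a-\kappa}$ w.h.p. The measure $P=\hat P_N+\mu-\mu(\mathbb R^m)\hat P_N$ has mass one, and it is nonnegative because $1+v/p\ge\eta$. By (9) it lies in $\hat{\mathcal P}_N$. None of the events used depends on $f$. ∎

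### 3.2 Worst-case risk and optimality gap

**Proposition 3.5 (Exact conservatism of MMD-DRCCP).** *Assume (8) and (9), and let $\mathcal F$ be regular. Let the bandwidth converge in probability to $\sigma\in(0,\infty)$, as it does under the median heuristic. Then, uniformly in $f\in\mathcal F$ and with $S$ given by (10),*

$$
\max_{P\in\hat{\mathcal P}_N}\mathbb E_P\ell_r(f)=\mathbb E_0\ell_r(f)+\Big(\frac{\pi}{\sqrt{a\log N}}\Big)^{r+1}\big(A_rI_r(f)+o_P(1)\big). \tag{14}
$$

*The same holds for the full ball $\mathcal P_N$ if $r=0$, or if $\mathcal F$ is uniformly bounded above.*

*Proof.* By (1), $\sigma^{-m/2}\|\mu\|_\sigma$ is nonincreasing in $\sigma$. The ball for a random bandwidth therefore lies w.h.p. between balls for two fixed bandwidths close to $\sigma$, with radii changed by constant factors. By continuity of (10), we may assume that the bandwidth equals $\sigma$.

*Lower bound.* Take $P$ and $\Lambda$ from Lemma 3.4. Lemma 3.1 gives

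$$
\mathbb E_P\ell_r(f)\ge\mathbb E_0\ell_r(f)+\int\ell_r(f)v-O_P(\Lambda^{-3}).
$$

For $r=0$ we first replace $\ell_0(f)$ by its Lipschitz minorant $\min(1,\Lambda^3[\varphi]_+)$, which costs $O(\Lambda^{-3})$ by Lemma 2.1(b). Apply Lemma 2.3(c) and let $\eta\to0$.

*Upper bound.* Put $\pi\Lambda=(1+\eta)^{-4}\sqrt L$ and $R=\Lambda^{\kappa_1}$, and take $u$ from (7). Use Lemma 2.3(b) with $j=j_0+m+6$. For sufficiently small $\kappa_1\in(0,1)$ we have $|u|\le\Lambda$, and the integral of $|\hat u|$ outside the ellipsoid $\mathcal E=\{|\omega|_S\le\sqrt L/(1+\eta)\}$ is $O(\Lambda^{-5})$. Its integral over $\mathcal E$ is moderate.

By Lemma 3.3, the function $G=(2\pi)^{-m}\int_{\mathcal E}\hat u(\omega)G_\omega\,d\omega$ satisfies

$$
\|G\|_{\mathcal H'}^2\le N^{a-\kappa},\qquad |G-u|\le C\Lambda^{-5}+N^{-\kappa}W.
$$

Since $R^2=o(L)$, we get $|G|^2-|u|^2=O(\Lambda^{-4})$ on $|\xi|\le R$. Since $\mathbb E_0W^2<\infty$, we also get $\mathbb E_N\big||G|^2-|u|^2\big|=O_P(\Lambda^{-4})$.

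Choose $J$ with $\ell_r(f)\le C\langle\xi\rangle^J$. Then choose $K$ with $R^{J-2K}\le\Lambda^{-3}$, and $R_1=N^{\kappa_2}$ with $R_1^{2K+m/2}\le N^{a/2}$. For a large constant $C_2$, define

$$
g=\Lambda^{-r}|G|^2+\Lambda^{-3}+C_2R^{J-2K}R_1^{2K}\,\Psi_{K,R_1}.
$$

All three terms are nonnegative. The first two majorize $\ell_r(f)$ on $|\xi|\le R$, by Lemma 2.3(a). The third does so on $R\le|\xi|\le R_1$, by (3). W.h.p. the sample lies in $|\xi|\le R_1$, because $P_0$ has all moments. If $\ell_r(f)$ is uniformly bounded, the third term also majorizes it on $|\xi|>R_1$.

By (2) and (3), $g$ is a constant plus an element of $\mathcal H$ of norm at most $N^{a-\kappa}$. For every $P$ in the relevant ambiguity set,

$$
\mathbb E_P\ell_r(f)\le\mathbb E_Ng+\varepsilon_NN^{a-\kappa}\le\Lambda^{-r}\mathbb E_N|u|^2+O_P(\Lambda^{-3}).
$$

Here we bounded the third term of $g$ by $C\Lambda^{-3}|\xi|^{2K}$. The function $|u|^2$ has moderate Lipschitz norm, so Lemma 3.1 replaces $\mathbb E_N$ by $\mathbb E_0$ at negligible cost. Apply Lemma 2.3(a) and let $\eta\to0$. ∎

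We now pass to optimal values. Let $\mathcal X$ be compact. Let $f(x,\xi)$ be smooth, with $f$ and its first derivatives polynomially bounded in $\xi$, uniformly in $x\in\mathcal X$. Put

$$
\mathcal R_0(x)=P_0[f(x,\xi)>0]-\alpha,\qquad \mathcal R_1(x)=\operatorname{CVaR}^{P_0}_{1-\alpha}[f(x,\xi)],
$$

$$
V_r(s)=\min\{c^Tx:x\in\mathcal X,\ \mathcal R_r(x)\le-s\}.
$$

Each robust program is compared with its own population version. The gap below therefore excludes the cost of replacing a chance constraint by CVaR.

**Corollary 3.6.** *Let the noise, radius and bandwidth be as in Proposition 3.5. Suppose $V_r(0)$ has a unique minimizer $x^\ast$, and $V_r$ has a right derivative $\lambda\in(0,\infty)$ at $0$. Let $t^\ast=0$ if $r=0$, and let $t^\ast$ be the $(1-\alpha)$-quantile of $f(x^\ast,\xi)$ if $r=1$. Suppose the functions $f(x,\cdot)-t$ with $(x,t)$ near $(x^\ast,t^\ast)$ form a regular family. Put*

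$$
B_N=\alpha^{-r}A_r\,I_r\big(f(x^\ast,\cdot)-t^\ast\big)\Big(\frac\pi{\sqrt{a\log N}}\Big)^{r+1}.
$$

*Then $B_N>0$. Program (4) for $r=0$, or (5) for $r=1$, is feasible w.h.p., and its solutions $\hat x_N$ satisfy*

$$
c^T\hat x_N-c^Tx^\ast=(\lambda+o_P(1))B_N,\qquad \mathcal R_r(\hat x_N)=-(1+o_P(1))B_N .
$$

*Proof.* Since $\lambda>0$, the constraint is active at $x^\ast$. In both cases $t^\ast$ is then a quantile of $f(x^\ast,\xi)$ at a level in $(0,1)$. The level set $\{f(x^\ast,\cdot)=t^\ast\}$ is thus a nonempty hypersurface. Hence $B_N>0$, and the quantile is unique.

Let $\hat{\mathcal R}_r$ be the robust counterpart of $\mathcal R_r$. For any $x_N\to x^\ast$ in probability,

$$
\hat{\mathcal R}_r(x_N)=\mathcal R_r(x_N)+(1+o_P(1))B_N. \tag{15}
$$

For $r=0$ this is (14) together with continuity of (6) in $(x,t)$, which follows from the tail bound in Lemma 2.1(c). For $r=1$, the robust and population objectives in $t$ are convex. Near $t^\ast$ they converge uniformly to a function with a strict minimum at $t^\ast$. Their minimizers therefore tend to $t^\ast$, and (14) applies again.

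By compactness, lower semicontinuity and uniqueness, minimizers of $V_r(s)$ tend to $x^\ast$ as $s\downarrow0$. By (15), a minimizer for $s=(1+\eta)B_N$ is robustly feasible w.h.p. Thus $c^T\hat x_N\le V_r((1+\eta)B_N)$.

The solution $\hat x_N$ satisfies the constraint under $\hat P_N$. Apply Lemma 3.1 to $\min(1,K[f]_+)$ for each fixed $K$ if $r=0$, and to $[f-t]_+-[-t]_+$ if $r=1$. Along almost surely convergent subsequences of these bounds, every limit point of $\hat x_N$ is feasible for $V_r(0)$. By the cost bound it equals $x^\ast$, so $\hat x_N\to x^\ast$ in probability.

Now (15) gives $\mathcal R_r(\hat x_N)\le-(1-\eta)B_N$ w.h.p., and hence $c^T\hat x_N\ge V_r((1-\eta)B_N)$. Finally, $\mathcal R_r(\hat x_N)\le-(1+2\eta)B_N$ would contradict the upper bound on the cost, since $\lambda>0$. Let $\eta\to0$. ∎

**Remark.** Constant factors in the radius do not enter (14). The concentration radius and the square-rooted bootstrap radius have the same first-order gap. Lowering the radius from $N^{-1/2}$ to $N^{-1}$ only halves the CVaR gap.

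**Remark.** Two densities that agree on a large ball containing $\{f\ge0\}$ can have different constants in (14). For standard Gaussian noise and $\sigma=1$, (10) gives $S\approx0.760\,I$. Replacing the distant tails by exponential ones gives $S=I$.

## 4 Exact conservatism at the best bandwidth

Formula (14) suggests shrinking the bandwidth. This narrows the layer around the boundary, but it lets the ball move more mass into the interior of the unsafe set. We now compute both effects. Condition (8) is not needed.

Let $\varepsilon_N=\varepsilon_\ast/\sqrt N$ for a constant $\varepsilon_\ast>0$, as for the concentration radius of [1]. Fix a single regular $f$ with $\{f\ge0\}$ nonempty and compact. For either ambiguity set, put

$$
X_r(\sigma)=\sup_P\mathbb E_P\ell_r(f)-\mathbb E_0\ell_r(f),\qquad J_r=\int_{\{f=0\}}|\nabla f|^rp\,dH^{m-1},\qquad L_\sigma=\tfrac12\log(N\sigma^{m+1}).
$$

**Proposition 4.1 (Limit of bandwidth tuning).** *(a) Let $0<d_1<d_2<1/(m+1)$. Uniformly over $N^{-d_2}\le\sigma\le N^{-d_1}$,*

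$$
X_r(\sigma)=(1+o_P(1))\Big[A_rJ_r\Big(\frac{\pi\sigma}{\sqrt{L_\sigma}}\Big)^{r+1}+\frac{\varepsilon_N\,\|\ell_r(f)\|_{L^2(\mathbb R^m)}}{(2\pi\sigma^2)^{m/4}}\Big]. \tag{16}
$$

*(b) With $D=m+2r+2$,*

$$
\inf_{\sigma>0}X_r(\sigma)=(C_r^\ast+o_P(1))\,\big(N\log^{m/2}N\big)^{-(r+1)/D},
$$

$$
C_r^\ast=\min_{y>0}\Big\{A_rJ_r\Big(\frac{2\pi^2D}{2r+1}\Big)^{(r+1)/2}y^{r+1}+\frac{\varepsilon_\ast\|\ell_r(f)\|_2}{(2\pi)^{m/4}}\,y^{-m/2}\Big\}.
$$

*The bandwidth $y^\ast(\log^{r+1}N/N)^{1/D}$, where $y^\ast$ is the minimizer, attains this to first order.*

*Proof.* We use Section 2 with $S=I$ and write $\ell=\ell_r(f)$. In the range of (a) we have $L_\sigma\asymp\log N$, and the bracket in (16) exceeds $N^{-1/2+\kappa}$.

*Upper bound in (a).* Let $\Lambda$ be the largest power of $1+\eta$ with $\pi\Lambda\le(1+\eta)^{-4}\sqrt{L_\sigma}/\sigma$. Fix $R$ with $\{f\ge0\}\subset\{|\xi|\le R\}$. Then $F=\Lambda^{-r}|u|^2$ is uniformly bounded and majorizes $\ell$ everywhere. Lemma 2.1(b) gives $\|F-\ell\|_2^2=O(\Lambda^{-2r-1})$.

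Let $g$ be the Fourier truncation of $F$ to $|\omega|\le2\sqrt{L_\sigma}/((1+\eta)\sigma)$. By Lemma 2.3(b), $\|g-F\|_\infty\le1/N$ for large $N$.

The function $\nabla^r\ell$ is bounded and has bounded variation. Hence $\|\nabla^r\ell(\cdot+z)-\nabla^r\ell\|_2^2\le C|z|$, which gives $\int_{|\omega|>s}|\hat\ell|^2\le Cs^{-2r-1}$. Splitting (1) at $|\omega|=1/(\sigma\log N)$, we obtain

$$
(2\pi\sigma^2)^{m/2}\|g\|_{\mathcal H}^2\le\|\ell\|_2^2+o(1)+C(\sigma\log N)^{2r+1}(N\sigma^{m+1})^{1/(1+\eta)^2}.
$$

The last term contributes $O(N^{-\kappa}\sigma^{r+1})$ to $\varepsilon_N\|g\|_{\mathcal H}$. Only $O(\log N)$ values of $\Lambda$ occur, so $\mathbb E_NF-\mathbb E_0F=O_P(\sqrt{\log N/N})$ uniformly in $\sigma$. The upper bound follows from

$$
\mathbb E_P\ell\le\mathbb E_NF+2/N+\varepsilon_N\|g\|_{\mathcal H}
$$

and Lemma 2.3(a), on letting $\eta\to0$.

*Lower bound in (a).* Take $v$ from (7) with $\pi\Lambda=(1+\eta)^3\sqrt{L_\sigma}/\sigma$ and $\rho=\sigma N^{\kappa_1}$, for small $\kappa_1>0$. By Lemma 2.3(d), $\hat v=O(1/N)$ on $|\omega|\le\Omega:=2(1+\eta)\sqrt{L_\sigma}/\sigma$. For every $\sigma'\ge\sigma$, (1) then gives

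$$
\|v\|_{\sigma'}^2\le C\sigma'^{\,m}e^{-\sigma'^2\Omega^2/2}\rho+O(N^{-2})\le C\sigma^{m+1}N^{\kappa_1}(N\sigma^{m+1})^{-(1+\eta)^2}+O(N^{-2})=o(\varepsilon_N^2). \tag{17}
$$

Test functions of integral zero are dense in $L^2(\mathbb R^m)$. Choose one, $v_0$, with $\|v_0\|_2=1$ and $\int\ell v_0\ge(1-\eta)\|\ell\|_2$. Put

$$
\tau=(1-\eta)\varepsilon_N(2\pi\sigma^2)^{-m/4}=o(1),\qquad v'=v+\tau v_0 .
$$

By (1) and (17), $\|v'\|_\sigma\le(1-\eta+o(1))\varepsilon_N$.

To transfer $v'$ to the sample, cover the supports of $w$ and $v_0$ by a grid of cubes of side $\delta=N^{-1/(m+1)}$. Fix a large integer $K$. On each cube $\mathcal C$, let $(e_j)$ be a basis of the polynomials of degree at most $K$, orthonormal for normalized Lebesgue measure. The matrices $\delta^{-m}\mathbb E_N[e_je_{j'}\mathbb 1_{\mathcal C}/p]$ have mean $I$. Since $N\delta^m=N^{1/(m+1)}$, Bernstein's inequality shows that they converge to $I$ in probability, uniformly over the cubes.

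Thus w.h.p. there is a piecewise polynomial $q$ such that $\mu=(q/p)\hat P_N$ and $v'd\xi$ have the same moments up to degree $K$ on every cube. Because $v'$ varies by $O(\Lambda\delta)=o(1)$ on a cube, $q=v'+o(1)$ uniformly.

At bandwidth $\sigma'$, functions in the RKHS unit ball have derivatives of order $K+1$ bounded by $C\sigma'^{-K-1}$. Taylor's theorem gives, for large $K$ and all $\sigma'\ge\sigma$,

$$
\|\mu-v'\|_{\sigma'}=O((\delta/\sigma)^{K+1})=O(1/N).
$$

Also $\mu(\mathbb R^m)=\hat v(0)=O(1/N)$. Hence $P=\hat P_N+\mu-\mu(\mathbb R^m)\hat P_N$ belongs to $\hat{\mathcal P}_N$.

The cubes meeting $\{f=0\}$ have total volume $O(\delta)$, and $\ell=O(\delta^r)$ on them. On the other cubes $\ell$ is smooth. Therefore

$$
\mathbb E_P\ell=\mathbb E_N\ell+\int\ell v'+O(\delta^{r+1}+1/N).
$$

Since $\delta\Lambda\to0$, Lemma 2.3(c) and $\eta\to0$ complete (a).

*Part (b).* Choose $d_1<1/D<d_2<1/(m+1)$. The minimizer of the bracket in (16) is $N^{-1/D+o(1)}$, where $L_\sigma\sim\frac{2r+1}{2D}\log N$. Substituting $\sigma=y(\log^{r+1}N/N)^{1/D}$ gives the stated value. It remains to exclude bandwidths outside the range of (a).

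For $\sigma>N^{-d_1}$, use the distribution constructed above for bandwidth $N^{-d_1}$, with $\tau=0$. Our estimates place it in the ball for every larger bandwidth. Its excess risk is $N^{-d_1(r+1)-o(1)}$ or more, which is of larger order than the claimed infimum.

For $\sigma<\sigma_2:=N^{-d_2}$, fix closed balls $\mathcal B_\pm\subset\{\pm f>0\}$ and put

$$
\mu=\tau\big(\hat P_N(\cdot\mid\mathcal B_+)-\hat P_N(\cdot\mid\mathcal B_-)\big),\qquad \tau=\varepsilon_N\sigma_2^{-m/2}/\log N=o(1).
$$

The kernel is positive and increases pointwise with $\sigma$, so

$$
\sup_{\sigma\le\sigma_2}\|\mu\|_\sigma^2\le\big\||\mu|\big\|_{\sigma_2}^2=O_P\big(\tau^2(\sigma_2^m+1/N)\big)=o_P(\varepsilon_N^2).
$$

Thus w.h.p. $\hat P_N+\mu$ lies in all these balls. Its excess risk is at least $\kappa\tau$, again of larger order because $d_2>1/D$. ∎

## 5 Example: chance-constrained portfolio optimization

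The portfolio problem of [1] maximizes $c^Tx$ over $x\ge0$ with $\sum_ix_i\le1$. Its data are

$$
c=(1,1.5,2)^T,\qquad f(x,\xi)=(\xi^Tx)^2-1,\qquad \xi\sim\mathcal N(0,\Sigma),\quad\Sigma=\operatorname{diag}(0.5,1,1.5).
$$

We take $\alpha=0.1$. Let $z$ be the standard normal $(1-\alpha/2)$-quantile, let $\mathsf n$ be the standard normal density, and put $m_\alpha=1+2z\mathsf n(z)/\alpha\approx4.393$.

Then $\mathcal R_1(x)=m_\alpha x^T\Sigma x-1$. The unique optimum is $x^\ast=\Sigma^{-1}c/\sqrt{m_\alpha c^T\Sigma^{-1}c}$, which lies in the interior of the simplex. Tightening the constraint by $s$ multiplies the optimal return by $\sqrt{1-s}$, so $\lambda=c^Tx^\ast/2$.

The level set of $f(x^\ast,\cdot)$ at $t^\ast$ consists of two parallel hyperplanes. The regularity assumption holds, and (6) gives $I_1=4z\mathsf n(z)\,x^{\ast T}Sx^\ast$. By Corollary 3.6, the solution of the practical program (5) loses the following fraction of the optimal return:

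$$
\frac{c^Tx^\ast-c^T\hat x_N}{c^Tx^\ast}=\frac{\pi^2+o_P(1)}{24\,a\log N}\Big(1-\frac1{m_\alpha}\Big)\frac{x^{\ast T}Sx^\ast}{x^{\ast T}\Sigma x^\ast}.
$$

For $\sigma=2$, formula (10) gives $S\approx\operatorname{diag}(1.291,1.872,2.238)$. The leading term is then about $1.23/\log N$ for $a=\frac12$, and $0.61/\log N$ for $a=1$. To first order, halving the loss requires squaring the sample size. These are limits as $N\to\infty$, and we make no claim about their accuracy at the sample sizes used in [1].

## 6 Further Related Work

Staib and Jegelka [11] introduced MMD ambiguity sets as a tool for studying generalization. Zhu et al. [2] proved the duality behind [1], and observed that constraint sampling can lose robustness. Proposition 3.5 shows that for regular chance constraints the sampled and full balls nevertheless agree to first order. The closest optimality results are those of Zeng and Lam [3] and Dellaporta, Barp and Briol [4]. The minimax lower bound in [4] concerns losses in the RKHS, and its sampling term is of order $N^{-1/2}$.

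It is known that smooth kernels approximate rough functions slowly [12], and that oscillating perturbations have small MMD [13]. Vayer and Gribonval [14] and Pegoraro [15] rule out power-law control of the Wasserstein distance by the Gaussian MMD. Inouzhe [16] uses band-limited test functions to obtain a logarithmic guarantee for a total-variation problem, without a matching lower bound. We use both devices, oscillation and band limitation. These works do not identify the worst-case risk of a given constraint or treat sample-supported balls.

Our one-dimensional constants come from the Beurling–Selberg theory [6, 7]. Band-limited majorants of general sets, without sharp constants, appear in [17]. Hermite expansions of the Gaussian kernel are standard in kernel quadrature [18]. To our knowledge, the tail-dependent law (14), its attainment by sample weights, and the two-term law (16) are new.

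## 7 Conclusion

For regular constraints and noise satisfying (8), we determined the first-order conservatism of Gaussian-kernel MMD-DRCCP. Under the assumptions of Corollary 3.6, the solutions are feasible with probability tending to one, but their slack and optimality gap decay only logarithmically. No polynomial optimality guarantee is therefore possible with the kernel, bandwidth rule and radii used in [1]. For a fixed bounded unsafe set and radius of order $N^{-1/2}$, shrinking the bandwidth makes the overestimate of risk polynomially small, with a best exponent that depends on the dimension. Compactly supported noise, nonsmooth joint constraints and explicit finite-sample remainders are not covered.
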